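# ON THE OPTIMAL REGRET IN EMPIRICAL BAYES WITH SEQUENTIAL COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilliland and Karunamuni (1988, *Ann. Inst. Statist. Math.*, **40**, 187–193) proved that playing Bayes against a consistent estimate of the prior is asymptotically optimal for a finite state, truncated sequential component with bounded loss. We drop truncation and boundedness, construct the estimator, and determine how fast the regret can vanish. No smoothness is assumed. At almost every prior satisfying a nondegeneracy condition, a single procedure is optimal up to an absolute constant factor, whatever the rate. Every rate $n^{-\alpha}$, $1/2\le\alpha\le1$, occurs, and exact constants are obtained at all these rates under stated conditions on the component. When one observation identifies the prior, the regret is of order at most $1/n$ and the exact constant is found at almost every prior.

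*Key words and phrases:* Empirical Bayes, sequential component, regret, asymptotic efficiency, optimal design.

## 1. Introduction

The setting is the empirical Bayes problem of Robbins (1964) with the finite state sequential component of Gilliland and Karunamuni (1988). Given $\theta\in\Theta=\{0,\dots,b\}$, $b\ge1$, the variables $X_1,X_2,\dots$ are i.i.d. with known density $f_\theta$. A component procedure $d=(\tau,\delta)$ consists of a stopping rule, with a.s. finite sample size $N\ge1$, and a terminal decision rule. Its risk $R(\theta,d)$ is the expectation of a finite nonnegative loss plus a sampling cost. The usual cost is $cN$, but any nonnegative function of the observed sample is allowed.

Fix any nonempty class $\mathscr C$ of procedures of finite risk, for example the class $\mathscr T_*\times\mathscr D$ obtained by restricting the stopping rules to a set $\mathscr T_*$. A *design* $\mu$ is a finitely supported probability on $\mathscr C$. Functions of $d$ are extended linearly to finitely supported measures. A prior $G=(g_0,\dots,g_b)$ in the simplex $\mathscr G$ is identified with $(g_1,\dots,g_b)\in\mathbb R^b$, and "a.e." refers to Lebesgue measure. With $R(G,d)=\sum g_\theta R(\theta,d)$, the envelope and the excess risk are

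$$R_*(G)=\inf_{d\in\mathscr C}R(G,d),\qquad D(G,\mu)=R(G,\mu)-R_*(G).\tag{1.1}$$

For a sample $x=(x_1,\dots,x_k)$ put $p_\theta(x)=\prod f_\theta(x_j)$ and $p_G=\sum g_\theta p_\theta$. At an interior prior, the score and the information of $\boldsymbol X=(X_1,\dots,X_N)$ are

$$S(G,x)=\Big(\frac{p_\theta(x)-p_0(x)}{p_G(x)}\Big)_{\theta=1}^b,\qquad I(G,d)=E_G\,S(G,\boldsymbol X)S(G,\boldsymbol X)^\top .\tag{1.2}$$

The successive scores form a martingale bounded by $\sqrt b/\min g_\theta$. Hence $I(G,d)$ dominates the information $I_1(G)$ of one observation. Let $G'$ be interior and $q=\max g_\theta/g'_\theta$. Since $p_G$ is linear in $G$ and $p_G\le qp_{G'}$,

$$\begin{gathered}E_GS(G',\boldsymbol X)=I(G',d)(G-G'),\qquad E_GS(G',\boldsymbol X)S(G',\boldsymbol X)^\top\preceq qI(G',d),\\ R(G,d)\le qR(G',d),\qquad I(G',d)\preceq qI(G,d),\end{gathered}\tag{1.3}$$

the last for interior $G$. Our only standing assumption is

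(A) *Some design $\mu_0$ has nonsingular information.*

If (A) fails, two different priors give the stopped sample the same law under every $d\in\mathscr C$. Thus (A) follows from the existence of a consistent estimator, which Gilliland and Karunamuni (1988, Theorem 2.1) assume.

The envelope is concave. By Alexandrov's theorem (Evans and Gariepy (1992, Section 6.4)), for a.e. $G$ there is a matrix $H=H(G)\succeq0$ with

$$R_*(G+u)=R_*(G)+\nabla R_*(G)^\top u-\tfrac12u^\top Hu+o(|u|^2).\tag{1.4}$$

For $Q\succeq0$ put $v_Q(G,\mu)=\operatorname{tr}\{QI(G,\mu)^{-1}\}$, or $\infty$ if the information is singular. For $\varepsilon,\lambda>0$ define

$$\begin{aligned}V_Q(\varepsilon,G)&=\inf\{v_Q(G,\mu)\mid D(G,\mu)\le\varepsilon\},\\ \varphi_Q(\lambda,G)&=\inf_\mu\{D(G,\mu)+\lambda v_Q(G,\mu)\}=\inf_\varepsilon\{\varepsilon+\lambda V_Q(\varepsilon,G)\}.\end{aligned}\tag{1.5}$$

The subscript is omitted when $Q=H(G)$. The function $V$ records how accurately one can learn the prior for a given excess risk.

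To *dilute* $\mu$ to weight $p$ at $G$ is to replace it by $p\mu+(1-p)d$, where $D(G,d)$ is as small as we please. This multiplies $D$ by $p$, up to an arbitrarily small error, and multiplies $v_Q$ by at most $1/p$. Diluting $\mu_0$ gives $V_Q=O(1/\varepsilon)$ and $\varphi_Q=O(\sqrt\lambda)$ as $\varepsilon,\lambda\to0$.

Say that $G$ has *index* $\beta\in[0,1]$ if $V(\varepsilon,G)\sim a\varepsilon^{-\beta}$ as $\varepsilon\to0$, with $0<a=a(G)<\infty$. We then write $\alpha=1/(1+\beta)$, and (1.5) gives

$$\varphi(\lambda,G)\sim k\lambda^\alpha,\qquad k=(1+1/\beta)(a\beta)^\alpha\quad(k=a\text{ if }\beta=0).\tag{1.6}$$

Call $G$ *nondegenerate* if $V_{\rm Id}(\varepsilon,G)\le C_GV(\varepsilon,G)$ for some $C_G<\infty$ and all $\varepsilon>0$, where Id is the identity matrix. Each of the following suffices: $H$ is nonsingular; $I_1$ is nonsingular and $H\ne0$; $G$ has index 1.

The theorem of Gilliland and Karunamuni (1988) states no rate, although its proof gives $O(n^{-1/2})$ when $I_1$ is nonsingular. Those authors raise the question of how to use the stopped samples efficiently. Further convergence results for sequential components are in Karunamuni (1988) and Li *et al.* (2017), and Adusumilli *et al.* (2026) treat estimation after adaptively stopped experiments. Rates $O(1/n)$ under regularity conditions go back to Hannan and Van Ryzin (1965) for the fixed sample size compound problem. You (2026) obtains such rates for empirical Bayes design from given historical data.

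The repeated problem is also a stochastic partial monitoring game. Komiyama *et al.* (2015) find the logarithmic constant for finite games, in which $H=0$ a.e. Kirschner *et al.* (2020) obtain total regret $\sqrt n$, up to logarithms, under a curvature assumption. In adaptive control, exact constants for particular models appear in Lai and Robbins (1979) and in arXiv:2612.11287. The criterion $\operatorname{tr}(HI^{-1})$ is used by Wagenmaker *et al.* (2021), and Ziemann and Sandberg (2022) derive $\sqrt n$ lower bounds by comparing information with regret. We use both ideas. Here, however, the envelope may be nonsmooth, Bayes rules may be nonunique or fail to exist, and the rate is not known in advance.

*Example 1.1* (Testing). Take the two state normal example of Gilliland and Karunamuni (1988), with all stopping rules truncated at 2. Let $\pi$ be the prior and $\pi_N$ the posterior probability of state 1. The score is $(\pi_N-\pi)/\{\pi(1-\pi)\}$. Ties between stopping and continuing have probability zero, so nearly Bayes stopping rules agree with the Bayes rule with probability near one. Hence

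$$\tfrac12V(0+,\pi)=\frac{-R_*''(\pi)\,\pi^2(1-\pi)^2}{2\operatorname{Var}(\pi_N)},$$

with $N$ the Bayes sample size. This will be the optimal coefficient of $1/n$ in the regret.

*Example 1.2* (Floating sample size). A coin has success probability $0$, $1/2$ or $1$, to be estimated with squared error loss. As in the floating sample size scheme of Laippala (1985), the sample size is fixed before sampling. Let it be 1 or 2, with envelopes $R_1,R_2$, and let $c>1/4$. The Bayes sample size is always 1, and one toss identifies only the prior mean. A plug-in procedure therefore never has a consistent estimator, and the 1988 theorem does not apply.

Use the first two moments $m_1,m_2$ of the success probability as coordinates. Then $R_1=c+m_2-m_2^2/m_1-(m_1-m_2)^2/(1-m_1)$. Taking two tosses with small probability $p$ costs $p(R_2-R_1)$ and gives information $pj$ about $m_2$, where $j=1/m_2+2/(m_1-m_2)+1/(1-2m_1+m_2)$. Every interior prior has index 1, with

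$$a=\frac{2(R_2-R_1)}{m_1(1-m_1)j}.$$

The optimal regret will be $\sqrt{a/n}$.

*Example 1.3* (Intermediate rates). With the same coins, estimate the indicator that the success probability is $0$. Let each observation include an independent uniform variable $U$, and allow all stopping rules truncated at 2. The second toss costs $1$ after a failure and $U_1^s$ after a success, where $s>0$. It is never worth its cost for the current decision. Buying it after a success when $U_1<u$ has cost proportional to $u^{1+s}$ and gives information about $m_2$ proportional to $u$. The envelope has a strictly negative second derivative in $m_2$. By (3.5) below, every interior prior has index $1/(1+s)$. The optimal regret will have order $n^{-(1+s)/(2+s)}$.

Theorem 2.1 constructs one procedure that is asymptotically optimal at every prior. At a.e. nondegenerate prior its regret is at most an absolute constant times $\varphi(1/n,G)$, and at most $(1+o(1))\varphi(\alpha/(2n),G)$ at a.e. such prior of index $\beta$. Theorem 3.1 supplies the corresponding lower bounds.

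## 2. Empirical Bayes

The component is repeated with $\theta_1,\theta_2,\dots$ i.i.d. $G$, and $\boldsymbol X_n$ is the stopped sample at stage $n$. An empirical Bayes procedure selects $d^n\in\mathscr C$ measurably from $\boldsymbol X_1,\dots,\boldsymbol X_{n-1}$ and an independent randomization. Its regret at stage $n$ is

$$\Delta_n(G)=E_GR(G,d^n)-R_*(G),\tag{2.1}$$

and it is asymptotically optimal (a.o.) if $\Delta_n(G)\to0$ for all $G\in\mathscr G$.

The pairs $(R(\cdot,d),I(\cdot,d))$ lie in a separable space of continuous functions. The infima in (1.5) can therefore be taken over a fixed countable list of designs. This provides the measurability and the measurable selections used below.

Our procedure adds to the estimated Bayes risk a penalty for lack of information. It involves a sequence $\eta_n\downarrow0$ with $1/\log n\le\eta_n\le1$ and $\eta_{\lceil n/2\rceil}\le2\eta_n$. Use $\mu_0$ before a large fixed stage $n_0$, and let $\tilde G_{n_0}$ be the uniform prior. At stage $n\ge n_0$ proceed as follows.

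1. Let $\hat G_n$ be the Euclidean projection of $\tilde G_n$ on $\{G\in\mathscr G\mid\min g_\theta\ge1/\log n\}$.

2. Form the symmetric matrix of second forward difference quotients of $-R_*$ at $\hat G_n$, with step $n^{-1/5}$. Truncate its eigenvalues to $[0,\log n]$ and add $\eta_n{\rm Id}$. Call the result $Q_n$.

3. Let $\alpha_n$ be $-\log\varphi_{Q_n}(1/n,\hat G_n)/\log n$ truncated to $[1/2,1]$, and put $\lambda_n=\alpha_n/(2n)$. Draw $d^n$ from a design $\mu_n$ that minimizes, to within $n^{-2}$,
$$R(\hat G_n,\mu)+\lambda_nv_{Q_n}(\hat G_n,\mu).\tag{2.2}$$

4. With $v_n=v_{Q_n}(\hat G_n,\mu_n)$ and $w_{n+1}=\sum_{t=n_0}^n1/v_t$, put
$$U_n=\hat G_n+I(\hat G_n,\mu_n)^{-1}S(\hat G_n,\boldsymbol X_n),\qquad\tilde G_{n+1}=\frac1{w_{n+1}}\sum_{t=n_0}^n\frac{U_t}{v_t}.\tag{2.3}$$

By (1.3), $U_n$ is conditionally unbiased for $G$. For fixed sample size, unbiased estimators of this kind are classical; see Boes (1966).

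**THEOREM 2.1.** *Assume* (A). *There is a sequence $\eta_n$, depending only on the component and $\mathscr C$, for which this procedure has the following properties.*

(a) *For every $G\in\mathscr G$, $\hat G_n\to G$ a.s. and $\Delta_n(G)\to0$.*

(b) *There is an absolute constant $C^*$ such that, for a.e. $G$,*
$$\limsup_n\frac{\Delta_n(G)}{\varphi_{H+\eta_n{\rm Id}}(1/n,G)}\le C^*.$$
*In particular $\Delta_n(G)=O(n^{-1/2})$ a.e. At nondegenerate priors the denominator may be replaced by $\varphi(1/n,G)$.*

(c) *For each $\beta\in[0,1]$ and a.e. nondegenerate $G$ of index $\beta$,*
$$\limsup_n\frac{\Delta_n(G)}{\rho_n(G)}\le1,\qquad\text{where }\rho_n(G)=\varphi\Big(\frac{\alpha}{2n},G\Big).$$

The following lemma takes the place of a smoothness assumption.

**LEMMA 2.1.** *Let* (1.4) *hold at a density point $G$ of a set $A$. Let $s_n\to0$, and let $F_n+R_*$ be finite and concave on the interior of $\mathscr G$. Suppose that, for constants $l_1,l_2$ and every fixed $K$,*
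$$l_1-o(1)\le F_n(G')/s_n^2\le l_2+o(1)$$
*uniformly over $G'\in A$ with $|G'-G|\le Ks_n$. Then the same holds without the restriction $G'\in A$.*

PROOF. The functions
$$h_n(u)=s_n^{-2}\{(F_n+R_*)(G+s_nu)-R_*(G)-s_n\nabla R_*(G)^\top u\}$$
are concave and equal $s_n^{-2}F_n(G+s_nu)-u^\top Hu/2+o(1)$, locally uniformly. The sets $A_n=(A-G)/s_n$ become dense in every ball, and the $h_n$ are uniformly bounded on bounded parts of $A_n$. By concavity they are bounded below on every ball. The inequality $h_n(u)\le2h_n(u_0)-h_n(2u_0-u)$, with $u_0\in A_n$, then bounds them above. Hence they are uniformly Lipschitz on every ball, and the bounds extend from $A_n$ to the ball. □

PROOF OF THEOREM 2.1. *Step 1: choice of $\eta_n$.* Let $G$ be nondegenerate and $\eta\le1/4$. Mix near minimizers for $\varphi$ and $\varphi_{\rm Id}$ with weights $1-\sqrt\eta$ and $\sqrt\eta$. This gives

$$\varphi\le\varphi_{H+\eta{\rm Id}}\le\frac{\varphi}{1-\sqrt\eta}+\sqrt\eta\,\varphi_{\rm Id}\le\{1+(3+C_G)\sqrt\eta\}\varphi.\tag{2.4}$$

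For only countably many $\beta$ do the nondegenerate priors of index $\beta$ have positive measure. Fix such a $\beta$. By the theorems of Egorov and Lusin, a.e. such prior $G$ is a density point of a compact set $A$ of such priors on which $H$ and $k$ are continuous, $C_G$ is bounded, and (1.6) is uniform. For this $G$ put

$$F_{\lambda,\eta}(G')=\inf_\mu\{D(G',\mu)+\lambda v_{H(G)+\eta{\rm Id}}(G,\mu)\}.$$

Then $F_{\lambda,\eta}+R_*$ is concave. Fix $\eta$, and let $\lambda\to0$ and $G'\to G$ within $A$. By (1.3) and (2.4), the ratio $F_{\lambda,\eta}(G')/\varphi(\lambda,G)$ lies between $1-o(1)$ and $1+C_A\sqrt\eta+o(1)$, for a constant $C_A$. Lemma 2.1 shows that

$$E_{n,j}(G)=\sup\Big\{\Big|\frac{F_{\lambda,1/j}(G+u)}{\varphi(\lambda,G)}-1\Big|:\ \frac1j\le n\lambda\le j,\ |u|\le jn^{-\alpha/2}\Big\}$$

satisfies $\lim_j\limsup_nE_{n,j}(G)=0$. Put $E_{n,j}=0$ at all other priors.

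Let $\omega_G(s)$ be the supremum over $0<|u|\le s$ of the absolute remainder in (1.4) divided by $|u|^2$. Put $E'_{n,j}=E_{n,j}+j\omega_G(n^{-1/6})$. Choose $n_j\ge\max(e^j,2n_{j-1})$ so that

$$\sup_{n\ge n_j}E'_{n,j}\le\limsup_nE'_{n,j}+1/j$$

outside a set of measure $2^{-j}$. Set $\eta_n=1/j$ for $n_j\le n<n_{j+1}$, and $\eta_n=1$ for $n<n_1$. Write $H_n=H(G)+\eta_n{\rm Id}$ and $|u|_n^2=u^\top H_nu$. By the Borel–Cantelli lemma,

$$\omega_G(n^{-1/6})=o(\eta_n)\quad\text{for a.e. }G.\tag{2.5}$$

Likewise, for a.e. $G$ considered in (c),

$$\inf_\mu\{D(G+u,\mu)+\lambda v_{H_n}(G,\mu)\}\sim k\lambda^\alpha,\tag{2.6}$$

uniformly for $n\lambda$ in compact subsets of $(0,\infty)$ and $n^\alpha|u|_n^2$ bounded.

*Step 2: proof of* (a). Let $L_n$ denote nonrandom quantities bounded by a constant times a power of $\log n$. Diluting $\mu_0$ to weight $n^{-1/2}$ at $\hat G_n$ gives

$$D(\hat G_n,\mu_n)+v_n/(4n)\le L_nn^{-1/2}.\tag{2.7}$$

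Hence $w_n\ge\sqrt n/L_n$. Also $1/v_n\le L_n$ and $\|I(\hat G_n,\mu_n)^{-1}\|\le v_n/\eta_n$.

We have $\tilde G_n-G=M_n/w_n$, where $M_n=\sum_{n_0\le t<n}(U_t-G)/v_t$ is a martingale with increments bounded by $L_n$. In the norm given by a matrix $Q$, (1.3) bounds the conditional second moment of the $t$-th increment by

$$q_t\,v_Q(\hat G_t,\mu_t)/v_t^2,\qquad q_t=\max_\theta g_\theta/\hat g_{t\theta}\le\log t.\tag{2.8}$$

Let $\langle M\rangle_n$ be the sum of the conditional second moments. For a martingale in a Euclidean space with increments bounded by $L$, Theorem 3.4 of Pinelis (1994) and a stopping argument give
$$P(|M_n|\ge r,\ \langle M\rangle_n\le s)\le2\exp\{-r^2/(2s+2Lr/3)\}.$$
Summing over the events $2^iw\le w_n<2^{i+1}w$, $i\ge0$, we obtain

$$P(|M_n|\ge xw_n,\ w_n\ge w,\ \langle M\rangle_n\le qw_n)\le4\exp\{-x^2w/(4q+Lx)\}.\tag{2.9}$$

In the ordinary norm, (2.8) gives $\langle M\rangle_n\le L_nw_n$. Call stage $n$ *good* if $|\tilde G_n-G|\le n^{-1/5}$. Then

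$$P_G(\text{stage }n\text{ is not good})\le4\exp(-n^{1/10}/L_n).\tag{2.10}$$

Thus $\hat G_n\to G$ a.s. By (1.3) and (2.7), $R(G,\mu_n)\le q_n\{R_*(\hat G_n)+o(1)\}$. The envelope is bounded and upper semicontinuous, and $q_n\to1$ uniformly at good stages. Together with (2.10), this proves (a), also for boundary priors.

*Step 3: proof of* (b). Fix an interior $G$ satisfying (2.5), and let $n$ be large. In this step $C$ denotes absolute constants. For $|u|\le n^{-1/6}$ there is an expansion

$$D(G+u,\mu)=D(G,\mu)+s_\mu^\top u+\tfrac12u^\top Hu+o(|u|_n^2),\tag{2.11}$$

whose remainder does not depend on $\mu$. At a good stage $\hat G_n=\tilde G_n$ and $Q_n=H_n+o(\eta_n)$. Hence, uniformly in $\mu$,

$$v_{Q_n}(\hat G_n,\mu)=(1+o(1))v_{H_n}(G,\mu).\tag{2.12}$$

Put $e_n=\hat G_n-G$ and $\varphi_n=\varphi_{H_n}(1/n,G)$, and note that $1/\varphi_n=O(n\log n)$. Let $z_n=|e_n|_n^2/\varphi_n$ at good stages and $z_n=0$ otherwise.

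Suppose stage $n$ is good. Take second differences in (2.11), and use $D\ge0$ at $G-e_n$ and at $G+2e_n$. This yields

$$D(\hat G_n,\mu)\le2D(G,\mu)+2|e_n|_n^2,\qquad D(G,\mu)\le2D(\hat G_n,\mu)+2|e_n|_n^2.$$

Take a design attaining $\varphi_n$ within a factor 2, dilute it at $\hat G_n$ to weight $(1+z_n)^{-1/2}$, and compare it with $\mu_n$ in (2.2). We get

$$D(\hat G_n,\mu_n)+v_n/n\le C\varphi_n(1+z_n)^{1/2},\qquad D(G,\mu_n)\le C\varphi_n(1+z_n).\tag{2.13}$$

Diluting $\mu_n$ at $G$ gives $\varphi_n\le pD(G,\mu_n)+2v_n/(np)$. Taking $p$ to be a small constant times $(1+z_n)^{-1}$ shows that

$$n\varphi_n/v_n\le C(1+z_n).\tag{2.14}$$

Let $\Omega_n$ be the event that all stages in $[n^{1/4},n]$ are good. By (2.10), its complement has probability smaller than every power of $1/n$. Since $H_n\preceq H_t$ for $t\le n$, (2.8) and (2.12) give, in the norm $|\cdot|_n$,

$$\langle M\rangle_n\le n^{1/4}L_n+(1+o(1))w_n=(1+o(1))w_n\quad\text{on }\Omega_n.\tag{2.15}$$

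For $n/2\le t<n$ we have $t\varphi_t\le2n\varphi_n$. Let $Y_n$ be the average of $(1+z_t)^{1/2}$ over these $t$. By (2.13) and the inequality between harmonic and arithmetic means, $1/w_n\le C\varphi_nY_n$ on $\Omega_n$.

Apply (2.9) with $x^2=y\varphi_n$, $q=2$ and $1/w=C\varphi_ny^{2/3}$. Only $x=O(n^{-1/5})$ is relevant on $\Omega_n$, so $L_nx\to0$. Therefore

$$P(\Omega_n,\ z_n>y)\le P(Y_n>y^{2/3})+4\exp(-y^{1/3}/C).$$

Integration against $2y\,dy$ gives

$$Ez_n^2\le EY_n^3+C\le C+C\Big(\max_{n/2\le t<n}Ez_t^2\Big)^{3/4}.$$

By induction $Ez_n^2$ is bounded. The same inequality then bounds its upper limit by an absolute constant. Part (b) follows from (2.13), (2.10) and (2.4).

*Step 4: proof of* (c). Assume also (2.6), so that $\varphi_n$ and $\rho_n$ have the same order. First consider good stages at which $z_n$ is below a fixed bound. All errors in this paragraph and the next are uniform over such stages. By (2.6) and (2.12), $\alpha_n\to\alpha$, and for fixed $y>0$ and real $s$,

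$$D(G+se_n,\mu_n)+y\lambda_nv_n\ge(y^\alpha-o(1))\rho_n.$$

By the choice of $\mu_n$, equality holds up to $o(\rho_n)$ at $s=y=1$. Varying $y$ on both sides of 1 gives

$$\lambda_nv_n=(\alpha+o(1))\rho_n,\qquad D(\hat G_n,\mu_n)=(1-\alpha+o(1))\rho_n.$$

Varying $s$ on both sides of 1 and using (2.11) gives $s_{\mu_n}^\top e_n=-e_n^\top He_n+o(\rho_n)$. Hence $D(G,\mu_n)=D(\hat G_n,\mu_n)+e_n^\top He_n/2+o(\rho_n)$.

Since $z_n$ is bounded in $L_2$, we conclude that

$$v_n=(2+o_P(1))n\rho_n,\qquad D(G,\mu_n)=(1-\alpha)\rho_n+\tfrac12e_n^\top He_n+o_P(\rho_n).\tag{2.16}$$

By (2.13), (2.14) and (2.10), the variables $D(G,\mu_n)/\rho_n$, $|e_n|_n^2/\rho_n$ and $n\rho_n/v_n$ are uniformly integrable. In particular, $w_n/\bar w_n\to1$ in $L_1$, where
$$\bar w_n=1/(2\alpha\rho_n)\sim\sum_{t<n}1/(2t\rho_t).$$

Fix $0<\epsilon<1$. The event $\Omega_n\cap\{|w_n/\bar w_n-1|\le\epsilon\}$ has probability tending to one. On it, (2.15) gives $\langle M\rangle_n\le(1+2\epsilon)\bar w_n$. Stop the martingale before this bound is exceeded. It follows that the event contributes at most $(1+2\epsilon)(1-\epsilon)^{-2}/\bar w_n$ to $E|e_n|_n^2$. Uniform integrability now gives $E|e_n|_n^2\le(2\alpha+o(1))\rho_n$. Taking expectations in (2.16) proves (c). □

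## 3. Lower bounds

A procedure tailored to one prior can have arbitrarily small regret at that prior. As in Le Cam's (1953) treatment of superefficiency, a lower bound must therefore allow an exceptional null set.

**THEOREM 3.1.** *Assume* (A). *Let $\Delta_t$ be the regrets of any empirical Bayes procedure, and fix $j\ge1$.*

(a) *There is an absolute constant $C_*>0$ such that, for a.e. nondegenerate $G$,*
$$\limsup_n\frac{\sum_{t=j}^n\Delta_t(G)}{\sum_{t=1}^n\varphi(1/t,G)}\ge C_*.$$

(b) *For a.e. $G$ of index $\beta$,*
$$\limsup_n\frac{\sum_{t=j}^n\Delta_t(G)}{\sum_{t=1}^n\rho_t(G)}\ge1,$$
*provided that $\beta=0$ or that one of the following holds.*

(i) *The component is truncated and $I_1$ has rank $b-1$.*

(ii) *The procedures in $\mathscr C$ use finitely many stopping rules.*

(iii) *$\mathscr C$ consists of all procedures of finite risk with $N\le m$, where $m\le\infty$, and the cost is $cN$. Here $c>0$ lies outside a countable set determined by the densities, the loss and $m$.*

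Since $j$ is arbitrary and the denominators diverge, the same bounds hold for the upper limits of $\Delta_n/\varphi(1/n,G)$ and $\Delta_n/\rho_n$.

We need two lemmas. The first is a posterior form of the van Trees argument (see Gill and Levit (1995)).

Let $B$ be a closed ball in the interior of $\mathscr G$, with center $G_0$ and radius $r$, so small that $(g_\theta/g'_\theta)^2\le2$ on $B$. Let $A\subset B$ be a compact set of positive measure on which $H$ is continuous and (1.4) is uniform. Every set of positive measure contains such an $A$.

Give $G$ the density $\chi\propto(r^2-|G-G_0|^2)_+^4$. Let $\gamma_t\uparrow\infty$, and let $Z$ be an independent standard Brownian motion in $\mathbb R^b$. Let $\mathscr F_t$ be generated by the randomization, by $\boldsymbol X_1,\dots,\boldsymbol X_{t-1}$, and by the auxiliary data $(uG+Z_u)_{u\le\gamma_t}$. The posterior $\Pi_t$ of $G$ given $\mathscr F_t$ has density proportional to

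$$\chi(G')\exp\{-\gamma_t|G'-\bar Z_t|^2/2\}\prod_{s<t}p_{G'}(\boldsymbol X_s),\qquad\bar Z_t=G+Z_{\gamma_t}/\gamma_t.\tag{3.1}$$

Write $P_A,E_A$ for probability and expectation conditional on $G\in A$. For $A'\subset A$, let $m_t(A')$ be the mean of $\Pi_t(\cdot\mid A')$. Linearity of the risk gives

$$\int D(G',d^t)\,\Pi_t(dG'\mid A')=D(m_t(A'),d^t)+\Gamma_t(A'),\tag{3.2}$$

where $\Gamma_t(A')=R_*(m_t(A'))-\int R_*\,d\Pi_t(\cdot\mid A')\ge0$ is the gap in Jensen's inequality. Finally, put
$$O_t=\sum_{s<t}S(G,\boldsymbol X_s)S(G,\boldsymbol X_s)^\top.$$

**LEMMA 3.1.** *There is an absolute constant $c_0>0$ such that, $P_A$-a.s. as $t\to\infty$,*

$$\Gamma_t(A)\ge\tfrac12\operatorname{tr}\{H(G)(O_t+\gamma_t{\rm Id})^{-1}\}-o(1)/\gamma_t,\tag{3.3}$$

$$\Gamma_t(A')\ge c_0\operatorname{tr}\{H(G)(O_t+\gamma{\rm Id})^{-1}\}-o(1)/\gamma.\tag{3.4}$$

*The second bound is uniform in $\gamma\ge\gamma_t$ and in Borel sets $A'\subset A$ with $\Pi_t(A')\ge1/4$.*

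PROOF. Consider any probability $\Pi$ with a density $e^{-\Psi}$ of the form (3.1), with $\gamma$ in place of $\gamma_t$. Since $p_{G'}$ is linear in $G'$, we have $\nabla^2\Psi\succeq\gamma{\rm Id}$. The covariance $\Sigma$ of $\Pi$ satisfies

$$\Big(\int\nabla^2\Psi\,d\Pi\Big)^{-1}\preceq\Sigma\preceq\gamma^{-1}{\rm Id}.$$

The first inequality follows from integration by parts and the Cauchy–Schwarz inequality. The second is due to Brascamp and Lieb (1976).

One-dimensional marginals of $\Pi$ are log-concave. A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$, and its fourth central moment is at most an absolute constant times $\sigma^4$ (Lovász and Vempala (2007, Section 5)). Also, a density bounded by $f$ has variance at least $1/(12f^2)$. Thus, if $\Pi(A')=p\ge1/16$, the covariance $\Sigma'$ of $\Pi(\cdot\mid A')$ satisfies

$$p^2\Sigma/12\preceq\Sigma'\preceq\Sigma/p.$$

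The fourth moment bound also gives $\Sigma'\succeq(1-o(1))\Sigma$ as $p\to1$.

Expand $R_*$ about a point of $A$ nearest to the mean of $\Pi(\cdot\mid A')$. The fourth moment about that point is $O(\gamma^{-2})$. By uniformity in (1.4) and continuity of $H$, the Jensen gap of $\Pi(\cdot\mid A')$ equals

$$\tfrac12\operatorname{tr}(\bar H\Sigma')+o(1/\gamma),\qquad\bar H=\int H\,d\Pi(\cdot\mid A'),$$

uniformly as $\gamma\to\infty$.

Now $\bar Z_t\to G$ a.s. By martingale convergence, $P_A$-a.s., $\Pi_t$ converges weakly to the point mass at $G$ and $\Pi_t(A)\to1$. The nonnegative integrable martingale $T_t=\int\|\nabla^2\log\chi\|\,d\Pi_t$ is a.s. bounded. Since $S(G',x)=S(G,x)p_G(x)/p_{G'}(x)$,

$$\int\nabla^2\Psi\,d\Pi_t\preceq(1+o(1))O_t+(\gamma_t+T_t){\rm Id}.$$

Taking $\Pi=\Pi_t$ and $A'=A$ proves (3.3).

For (3.4), hold $\Pi_t$ fixed and draw $G'$ from $\Pi_t(\cdot\mid A')$. Observe $G'$ with independent normal error of precision $\gamma-\gamma_t$, and let $\Pi$ be $\Pi_t$ updated by this observation. By concavity of $R_*$, $\Gamma_t(A')$ is at least the expected Jensen gap of $\Pi(\cdot\mid A')$.

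The law of the new observation has density $\Pi(A')/\Pi_t(A')\le4$ with respect to its law when $G'\sim\Pi_t$. So each of the events $\Pi(A')<1/16$ and $\int\|\nabla^2\log\chi\|\,d\Pi>16T_t$ has probability at most $1/4$. Outside them,
$$\Sigma'\succeq(12\cdot16^2)^{-1}\{2O_t+(\gamma+16T_t){\rm Id}\}^{-1}.$$
Finally, the expectation of $\|\bar H-H(G)\|$ is at most $4\int_A\|H(G')-H(G)\|\,\Pi_t(dG')$, which tends to zero. This proves (3.4). □

The second lemma bounds $1/v$ by a linear function of the design without asymptotic loss. Its separation argument is the usual duality of optimal design (see Pukelsheim (1993)).

**LEMMA 3.2.** *Let $\beta>0$ and assume one of* (i)–(iii). *Then a.e. prior of index $\beta$ is nondegenerate. Moreover, there is a countable family of bounded nonnegative functions $\ell$ on $\mathscr C$ with the following property. For a.e. $G$ of index $\beta$ and every $0<a'<a(G)$, some $\ell$ in the family and some $\varepsilon_0>0$ satisfy, for all designs $\mu$,*

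$$\ell(\mu)\ge1/v(G,\mu),\qquad\text{and}\qquad a'\ell(\mu)\le D(G,\mu)^\beta\ \text{ whenever }D(G,\mu)\le\varepsilon_0.$$

PROOF. It suffices to find $\ell$ as a multiple of $\operatorname{tr}\{\Lambda I(G,\cdot)\}$, with $\Lambda\succeq0$ in a fixed countable family. By (1.3), $G$ can then be replaced by a nearby rational prior, and the multiple by a slightly larger rational number, at an arbitrarily small loss in $a'$.

*Case* (i). Let the unit vector $h$ span $\ker I_1$, which does not depend on $G$. Put $I=I(G,\mu)$ and $i=h^\top Ih$. Since $I\succeq I_1$ and $I$ is bounded, for $y\perp h$ the form $(th+y)^\top I(th+y)$ is at least a positive constant times $t^2i+|y|^2$. So $\operatorname{tr}I^{-1}=O(1/i)$. As $V(0+,G)=\infty$, it follows that $i\to0$ uniformly as $D(G,\mu)\to0$.

With truncation at $m$, for every $\epsilon>0$,

$$P_G\{h^\top S(G,\boldsymbol X)\ne0\}\le i/\epsilon^2+\sum_{k\le m}P_G\{0<|h^\top S(G,X_1,\dots,X_k)|<\epsilon\}.$$

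The left side therefore tends to zero with $i$. By the Cauchy–Schwarz inequality, $h^\top Iy=o(\sqrt i\,|y|)$. Also $I^{-1}\succeq hh^\top/i$. Hence

$$h^\top Hh/i\le v(G,\mu)\le(1+o(1))h^\top Hh/i+O(1),\tag{3.5}$$

the first inequality for all $i>0$ and the second as $i\to0$. Since $V$ is unbounded, $h^\top Hh>0$. Thus $G$ is nondegenerate, and $\ell=i/h^\top Hh$ has the required properties.

*Cases* (ii) *and* (iii). Call a stopping rule Bayes at $G$ if $D(G,d)$ has infimum zero over the $d\in\mathscr C$ that use it. Define the subspace

$$W=\{h\mid h^\top I(G,d)h\le C_hD(G,d)\text{ for some }C_h\text{ and all }d\in\mathscr C\}.$$

It lies in the information kernel of every Bayes stopping rule. We claim that, for a.e. $G$, it equals the kernel of a finite mixture of Bayes stopping rules. Under (ii), mix all Bayes stopping rules; the remaining rules have excess risk bounded away from zero.

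Under (iii), write $W_c$ for $W$. Let $Y_k$ be the smallest posterior expected terminal loss after $k$ observations, understood as an infimum, and put $r_c(N)=E_G(Y_N+cN)$. Since $Y_k$ is bounded and $c>0$, a minimizing stopping time $N_c$ exists (Chow *et al.* (1971, Chapters 3 and 4)). Let $0<c'<c$ and $N'=N_{c'}$. For any $d$ with sample size $N$, the excess risk at cost $c$ satisfies

$$\begin{aligned}D(G,d)&\ge r_c(N)-r_c(N\wedge N')\\&=r_{c'}(N\vee N')-r_{c'}(N')+(c-c')E_G(N-N')^+\\&\ge(c-c')P_G(N>N').\end{aligned}$$

If $h\in\ker I(G,N')$, the bounded martingale $h^\top S$ vanishes up to time $N'$. So $h^\top I(G,d)h$ is at most a constant times $P_G(N>N')$. Therefore

$$W_{c'}\subset\ker I(G,N_{c'})\subset W_c.$$

The claim thus holds at each $c$ where the nondecreasing function $\dim W_c$ is right continuous. For each $G$ this excludes at most $b$ values of $c$. The exceptional sets of priors are measurable, since $\{G\mid\dim W_c\ge k\}$ is an $F_\sigma$ set. Each prior belongs to at most $b$ of them, so only countably many have positive measure. This proves the claim.

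Only countably many subspaces arise as information kernels. Indeed, the orthogonal complement of a kernel is a sum of at most $b$ subspaces, each of which is the essential span of $S(G,X_1,\dots,X_k)$ on an event of positive probability. These spans do not depend on the interior prior $G$. Each is, with positive probability, the span of $b$ independent copies of that score. A random subspace has only countably many atoms.

If $H$ vanished on $W$, mixing the Bayes rules of the claim with a little of $\mu_0$ would make $V$ bounded. So $h^\top Hh>0$ for some $h\in W$, and $V(\varepsilon,G)\ge h^\top Hh/(C_h\varepsilon)$. Thus $\beta=1$ and $G$ is nondegenerate. By dilution, $D(G,\mu)\ge a/v(G,\mu)$ for every design.

Consider the following convex cones of pairs $(J,y)$, with $J$ symmetric:

$$\{J\preceq I(G,\nu),\ y\ge D(G,\nu)\text{ for some finitely supported }\nu\ge0\},$$
$$\{J\succ0,\ y<a/\operatorname{tr}(HJ^{-1})\}.$$

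The second is convex because $1/\operatorname{tr}(HJ^{-1})$ is positive, homogeneous of degree one and quasiconcave, hence concave. The cones are disjoint. So some nonzero functional $\sigma y-\operatorname{tr}(\Lambda J)$ is nonnegative on the first and nonpositive on the second. The first cone forces $\Lambda\succeq0$ and $\sigma\ge0$, and (A) excludes $\sigma=0$. With $\sigma=1$,

$$a/v(G,\mu)\le\operatorname{tr}\{\Lambda I(G,\mu)\}\le D(G,\mu).$$

The range of $\Lambda$ lies in $W$. Replace $\Lambda$ by a nearby larger matrix from a countable dense set of matrices with range in $W$. This preserves the first inequality. By the definition of $W$, it changes the second by a factor arbitrarily close to one. □

PROOF OF THEOREM 3.1. In each part we suppose that the assertion fails on a set of positive measure, and choose within it a set $A$ as in Lemma 3.1. Constants $C$ may depend on $A$.

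For $G\in A$, Carathéodory's theorem gives a finitely supported measure $\nu_t$ of mass $t-j$ whose values of $D$, $I$ and, when needed, $\ell$ equal the sums of their expectations over the stages $j\le s<t$. The first $j-1$ stages have bounded information. Hence, for large $t$,

$$E_GO_t+\gamma_t{\rm Id}\preceq I(G,\nu_t+C\gamma_t\mu_0).\tag{3.6}$$

*Part* (a). Put $\Phi_n(G)=\sum_{t\le n}\varphi(1/t,G)$, and let $C_*\le1/8$. We may assume that, on $A$, $\sum_{t=j}^n\Delta_t\le C_*\Phi_n$ for all $n$ beyond a fixed stage. We may also assume that the nondegeneracy constant is at most $C_A$, and that $\varphi(1,G)$ is bounded away from $0$ and $\infty$. Take $\gamma_t=\sqrt{\log(t+1)}$.

For a large number $K$, let $n(G)$ be the first $n$ with $\Phi_n(G)\ge K$. Then

$$\sum_{t=j}^{n(G)}\Delta_t(G)\le2C_*K.\tag{3.7}$$

Since $\Phi_n\ge\varphi(1,G)\log n$, we have $\gamma_t=O(\sqrt K)$ for $t\le n(G)$.

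If $\varphi(1/t,G)>x$, then $t<2V(x/2,G)/x$ by (1.5). Integrating the number of such $t$ over $x$ gives, for $\varepsilon\le\varphi(1,G)$,

$$\Phi_n(G)\le2n\varepsilon+2\int_\varepsilon^{\varphi(1,G)}V(x,G)\,\frac{dx}x.$$

Take $n=n(G)$ and $\varepsilon=K/(4n)$, and substitute $x=K/(4t)$. Put $V_t=V(K/(4t),G)$ and $t_K=\lfloor K/\{4\sup_A\varphi(1,\cdot)\}\rfloor$. Since $V_t$ is nondecreasing in $t$, for large $K$,

$$\sum_{t=t_K}^{n(G)}V_t/t\ge K/5.\tag{3.8}$$

For $t$ in this range, nondegeneracy provides a design $\mu'$ with $D(G,\mu')\le K/(4t)$ and $I(G,\mu')\succeq(2C_AV_t)^{-1}{\rm Id}$. The measure $\nu_t+C\gamma_t\mu_0+t\mu'$ has mass at most $3t$ and excess risk less than $3K/4$. Bring its mass up to $3t$ with a nearly Bayes procedure. With $\gamma_t'=\gamma_t+t/(2C_AV_t)$, (3.6) gives

$$\operatorname{tr}\{H(G)(E_GO_t+\gamma'_t{\rm Id})^{-1}\}\ge V_t/(3t).\tag{3.9}$$

The horizon $n(G)$ depends on the unknown prior. We handle this with the supermartingale of Azéma (1972). Put $A_t=\{G\in A\mid n(G)\ge t\}$, and let $\sigma$ be the first $t$ with $\Pi_t(A_t\mid A)<1/2$. Then

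$$P_A\{n(G)\ge\sigma\}=\sum_tE_A[\Pi_t(A_t\mid A);\ \sigma=t]\le1/2.$$

Recall that $\Pi_t(A)\to1$ and $t_K\to\infty$. For large $K$ there is therefore an event $\Omega$ with $P_A(\Omega)\ge1/3$ on which, for $t_K\le t\le n(G)$, we have $\Pi_t(A_t)\ge1/4$, and (3.4) holds with a nonrandom $o(1)$ that vanishes as $K\to\infty$.

Let $p(G)=P(\Omega\mid G)$. For a positive definite random matrix $J$, Jensen's inequality gives
$$E_G[\operatorname{tr}(HJ^{-1});\Omega]\ge p(G)^2\operatorname{tr}\{H(E_GJ)^{-1}\}.$$
Use (3.4) with $\gamma=\gamma_t'$, then (3.9), and note that $1/\gamma_t'\le2C_AV_t/t$. For $t_K\le t\le n(G)$ we obtain

$$E_G\Gamma_t(A_t)\ge\{c_0p(G)^2/3-o(1)\}^+\,V_t/t.$$

Since $E_Ap(G)^2\ge1/9$, relations (3.7), (3.2) and (3.8) give

$$2C_*K\ge E_A\sum_{t=t_K}^{n(G)}D(G,d^t)\ge E_A\sum_{t=t_K}^{n(G)}\Gamma_t(A_t)\ge\{c_0/27-o(1)\}K/5.$$

This is a contradiction if $C_*<c_0/270$.

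*Part* (b). We may assume that there is a constant $k'$, less than $\lim t^\alpha\rho_t(G)$ throughout $A$, such that

$$\sum_{t=j}^n\Delta_t(G)\le k'\sum_{t\le n}t^{-\alpha}\tag{3.10}$$

on $A$ for all $n$ beyond a fixed stage. Take $\gamma_t=\gamma t^\alpha$ with $\gamma>0$ small, and write $\bar\Delta_t=E_A\Delta_t(G)$. Constants below do not depend on $\gamma$. The main term of (3.3), multiplied by $t^\alpha$, is bounded. We will use the fact that if $\xi_t\ge0$ and $\xi_t\ge\xi_t'-o_P(1)$ with $\xi'_t$ bounded, then $E\xi_t\ge E\xi_t'-o(1)$.

Suppose $\beta=0$. The measure in (3.6) has mass at most $(1+C\gamma)t$. By (3.10), its excess risk is at most $C\gamma t$ for large $t$. Hence (3.2), (3.3) and Jensen's inequality give

$$\liminf_tt\bar\Delta_t\ge\frac{E_AV(C\gamma,G)}{2(1+C\gamma)}.$$

As $\gamma\to0$, the right side tends to $E_Aa(G)/2>k'$. This contradicts (3.10).

Suppose $\beta>0$. After shrinking $A$, we may use the same $a'$, $\ell$ and $\varepsilon_0$ in Lemma 3.2 throughout $A$, with

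$$k'<x(1+\beta)/\beta,\qquad x=(a'\alpha\beta/2)^\alpha.$$

For all sufficiently small $\varepsilon$, all $G\in A$ and all $d\in\mathscr C$,

$$a'\ell(d)\le\varepsilon^\beta\{1-\beta+\beta D(G,d)/\varepsilon\}.$$

When $D(G,d)\le\varepsilon_0$, this follows from concavity of $D\mapsto D^\beta$. Otherwise it follows from $a'\ell(d)\le\varepsilon_0^{\beta-1}D(G,d)$, which is obtained by dilution. With $\varepsilon=xt^{-\alpha}$ the inequality reads

$$t^\alpha D(G,d)\ge\psi_t(d),\qquad\psi_t(d)=\frac{2x^2}{\alpha\beta^2}t^{1-\alpha}\ell(d)-\frac{x(1-\beta)}\beta.\tag{3.11}$$

We need (3.11) at $m_t(A)$, which need not lie in $A$. The function $F_t=\inf_d\{D(\cdot,d)-t^{-\alpha}\psi_t(d)\}$ lies between $0$ and $t^{-\alpha}x(1-\beta)/\beta$ on $A$, and $F_t+R_*$ is concave. Also
$$E_A|m_t(A)-G|^2\le E_A|\bar Z_t-G|^2=b/\gamma_t.$$
Lemma 2.1, applied at the density points of $A$, gives $t^\alpha F_t(m_t(A))\ge-o_P(1)$.

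Thus $t^\alpha E_A[D(G,d^t)\mid\mathscr F_t]-\psi_t(d^t)$ is nonnegative by (3.11), and is at least $t^\alpha\Gamma_t(A)-o_P(1)$ by (3.2). Put $y_t=E_A\ell(d^t)$ and $u_t=t^{-\alpha}\sum_{s<t}y_s$. The inequality $\ell\ge1/v$ extends to finitely supported measures by homogeneity. Together with (3.3), (3.6) and Jensen's inequality, it yields

$$t^\alpha\bar\Delta_t\ge\frac{2x^2}{\alpha\beta^2}t^{1-\alpha}y_t-\frac{x(1-\beta)}\beta+\frac1{2(u_t+C\gamma)}-o(1).$$

Divide by $t$ and sum. Summation by parts gives $\sum_{t\le n}t^{-\alpha}y_t\ge\alpha\sum_{t\le n}u_t/t$. Moreover, for $u\ge0$,
$$\frac{2x^2u}{\beta^2}+\frac1{2(u+C\gamma)}\ge\frac{2x}\beta-O(\gamma).$$
Therefore

$$\sum_{t=j}^nt^{\alpha-1}\bar\Delta_t\ge\{x(1+\beta)/\beta-O(\gamma)-o(1)\}\log n.$$

Summation by parts in (3.10) bounds the left side by $k'\log n+O(1)$. For small $\gamma$ this is a contradiction. □

The next corollary answers the efficiency question of Gilliland and Karunamuni (1988), at almost every prior, in the case where they note that consistent estimators are available.

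**COROLLARY 3.1.** *Suppose that the mixtures $\sum g_\theta f_\theta$ are identifiable, and let $\mathscr C$ be arbitrary. Put*
$$\kappa(G)=\tfrac12\lim_{\varepsilon\downarrow0}\ \inf\{\operatorname{tr}[H(G)I(G,\mu)^{-1}]\mid D(G,\mu)\le\varepsilon\}.$$
*Then $\kappa(G)<\infty$ a.e., and the procedure of Theorem 2.1 satisfies $\limsup n\Delta_n(G)=\kappa(G)$ a.e. Every empirical Bayes procedure satisfies, for a.e. $G$,*
$$\limsup_nn\Delta_n(G)\ge\kappa(G),\qquad\limsup_n\frac1{\log n}\sum_{t\le n}\Delta_t(G)\ge\kappa(G).$$

PROOF. Here $I(G,\mu)\succeq I_1(G)\succ0$. If $H\ne0$, then $G$ is nondegenerate of index $0$ and $n\rho_n\to\kappa$, so Theorems 2.1(c) and 3.1(b) apply. If $H=0$, then $\kappa=0$, and Theorem 2.1(b) gives $\Delta_n=O(\eta_n/n)$. □

Conditions (ii) and (iii) include the three classes of stopping rules singled out by Gilliland and Karunamuni (1988): one fixed sample size, all fixed sample sizes, and, apart from countably many costs, all truncated rules. Examples 1.2 and 1.3 satisfy (i), so their constants are exact. We do not know whether Theorem 3.1(b) holds for $\beta>0$ without one of (i)–(iii). Theorem 3.1(a) needs none of them and does not require the prior to have an index.

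At degenerate priors outside Corollary 3.1 we claim only asymptotic optimality and the upper bound of Theorem 2.1(b). Curvature need not determine the regret there, as the finite games of Komiyama *et al.* (2015) show.

The procedure requires randomization and the solution of the design problem (2.2), and the sequence $\eta_n$ is not explicit in general. At priors with nonsingular $H$, the choice $\eta_n=1/\log n$ suffices: then $H_n\to H$, the norms $|\cdot|_n$ are uniformly equivalent, and the derivation of (2.6) works with $\eta=0$. All the results are asymptotic, and the behavior for small $n$ is not addressed.
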